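# Caution in Multi-Commodity Routing Games: Exactly When Is It Safe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-atomic congestion games in which users over-estimate the congestion-dependent part of their cost by different amounts, ranging from not at all to the full marginal social cost. A system of strategy sets is *safe* if such caution never raises the equilibrium social cost, for any demands and any differentiable non-decreasing edge costs with convex total cost. We determine all safe systems, with arbitrary strategy sets and any number of commodities. A system is safe if and only if every strategy set is a product of cross-free families and any two factors are equal or disjoint. In every other system, caution of any prescribed positive strength hurts in some affine instance. We also treat affine costs with given positive slopes, on acyclic networks whose edges may carry local traffic. There, caution is harmless for all intercepts and demands if and only if the polytope of edge loads has no obtuse dihedral angle in the metric defined by the slopes.

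**Index Terms:** Network routing, uncertainty, altruism, Nash equilibrium, cross-free families.

## I. Introduction

Users of a congested network seldom agree on what congestion costs. Some drivers fear a jam more than others, some react more strongly to a congestion charge, and an automated vehicle may be programmed to count the delay it imposes on others. Each of these users inflates the congestion-dependent part of her cost. Since selfish users underweight exactly this part, one expects moderate inflation to help.

Sekar, Zheng, Ratliff and Zhang [1] examined this expectation. In their model, a user of type $\theta$ perceives the cost $a_ex+b_e$ as $r_\theta a_ex+b_e$. When all users share one factor $r\in[1,2]$, the social cost never increases. When factors differ, it can increase. They ruled this out for two types, one of them with $r=1$, that share a source and a destination in an undirected *serially linearly independent* (SLI) network. They also gave one harmful network outside this class.

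Two questions remain.

1. *In exactly which multi-commodity systems is heterogeneous caution guaranteed not to hurt?*
2. *When the structure gives no such guarantee, can one be read off from the congestion slopes?*

### A. Contributions

We measure caution by a level $\alpha_\theta\in[0,1]$. For affine costs, $r_\theta=1+\alpha_\theta$.

(a) **All safe systems (Theorem 1).** For arbitrary strategy sets and any number of commodities and types, caution never hurts if and only if each strategy set is a product of cross-free families, any two of which are equal or disjoint. Sufficiency holds for all continuously differentiable non-decreasing costs with convex total cost. Necessity needs only affine costs, at most two commodities, and a small group of users at any prescribed level $\alpha\in(0,1]$.

(b) **All safe slopes (Theorem 2).** Fix an acyclic multi-commodity network and positive affine slopes, and allow local traffic on each edge. Caution never hurts, whatever the intercepts and demands, if and only if the load polytope is non-obtuse in the metric $\sum_e a_ex_e^2$.

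(c) **Explicit forms (Section V).** For one commodity, the safe undirected networks are exactly the SLI networks. The safe directed networks form a larger class, the series connections of ladders, which contains Braess's network. Matroid structure does not ensure safety.

### B. Comparison with Earlier Work

Our perceived costs are those of the altruism model of Chen and Kempe [2], and of marginal-cost tolls with heterogeneous sensitivities. Brown and Marden [3] proved safety for parallel networks and their series connections. Hill and Brown [5] and Yi and Wei [6] gave further sufficient conditions within series-parallel networks. As far as we know, no necessary and sufficient condition was available. Yi and Wei point out that a characterization for a fixed network and cost structure is open. Theorem 2 settles the version in which slopes are fixed while intercepts and demands are free.

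Our three obstructions generalize examples from [1], [3] and [4]. Our perturbation lemma is a multi-commodity variant of [6, Theorem 3]. The main work is to show that every system outside our class contains one of these obstructions.

Exact characterizations are known for Braess's paradox [7], [10], [11], for its informational version [8], and for the effect of diversity on perceived cost [9]. Conditions on shared blocks appear in [8], [9], and shortest-path families under positive weights are also central to [11]. Cross-free families are classical [13], and Lemma 1 is close to the exchange property of extension-parallel networks in [12]. Theorem 2 uses a theorem of Coxeter [14] and Fiedler's correspondence between non-obtuse simplices and graph Laplacians [15].

### C. Organization

Section II sets up the model. Section III states the two characterizations and proves all but the necessity part of the first, which occupies Section IV. Section V treats concrete classes, and Section VI concludes. Technical proofs are in the Appendix.

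## II. Model and Preliminaries

A *system* consists of a finite set $\mathcal E$ of edges and finitely many commodities. Commodity $k$ has a nonempty family $\mathcal P_k$ of subsets of $\mathcal E$, called paths, none of which contains another. The paths need not come from a graph. We identify sets with their incidence vectors.

An *instance* adds costs and finitely many user types. Each cost $\ell_e$ is non-negative, non-decreasing and continuously differentiable, and $x\ell_e(x)$ is convex. Thus the marginal cost $m_e(x)=\ell_e(x)+x\ell_e'(x)$ is non-decreasing.

Type $\theta$ has a commodity, a positive mass and a level $\alpha_\theta\in[0,1]$. Some commodities may have no users. Type $\theta$ perceives the cost

$$\hat\ell_e^\theta(x)=\ell_e(x)+\alpha_\theta x\ell_e'(x)=(1-\alpha_\theta)\ell_e(x)+\alpha_\theta m_e(x).$$

For $\ell_e(x)=a_ex^d+b_e$, this is the model of [1] with $r_\theta=1+d\alpha_\theta\in[1,d+1]$.

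### A. Nash Equilibrium Concept

A flow divides the mass of each type among its paths. We use the same symbol $x$ for a flow and for its vector of edge loads. A flow is a *Nash equilibrium* if every type uses only paths of least perceived cost.

For affine costs, the equilibria minimize a convex potential, and they all have the same edge costs [1, Proposition 1]. The proof of this fact does not use a graph.

### B. Social Cost and Safety

The social cost is the convex function $C(x)=\sum_e x_e\ell_e(x_e)$. A *baseline* is an equilibrium of the instance obtained by setting all levels to zero. All baselines have the same social cost.

**Definition 1.** A system is *safe* if $C(x)\le C(y)$ for every instance, every equilibrium $x$ and every baseline $y$. An *$\alpha$-witness* is an instance with affine costs and levels in $\{0,\alpha\}$ in which every equilibrium costs strictly more than the baseline.

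### C. Notation and Path Families

An edge is *variable* in a family $F$ if it lies in some members but not all. Write $\operatorname{var}F$ for the set of variable edges. The *pattern* of a path $p$ on edges $e,f$ is $p_ep_f\in\{00,01,10,11\}$. The edges *cross* in $F$ if all four patterns occur, and $F$ is *cross-free* if no two edges cross.

**Definition 2.** A family $F$ is a *cross-free product* if

$$F=\{A_0\cup p_1\cup\dots\cup p_n:\ p_j\in T_j\},$$

where $A_0$ is the set of edges common to all members, $A_1,\dots,A_n$ partition $\operatorname{var}F$, and each $T_j$ is a cross-free family on $A_j$. The $T_j$ are the *blocks* of $F$. A system is *coherent* if every $\mathcal P_k$ is a cross-free product and any two blocks, of any commodities, are equal or have disjoint edge sets.

Two variable edges lie in the same block exactly when they do not cross, so the blocks are unique.

For weights $c\in\mathbb R^{\mathcal E}$, let $F(c)$ be the set of members of $F$ that minimize $c\cdot p$. We write $\circ$ for the coordinatewise product, $\operatorname{aff}F$ for the affine hull, and $\operatorname{lin}F$ for the linear space parallel to it. Faces, facets and adjacency in $F$ refer to $\operatorname{conv}F$.

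## III. Main Results

### A. Systems That Are Safe for All Costs

We need the following exchange property, proved in Appendix A.

**Lemma 1.** *Let $T$ be cross-free, let $X,Y\in\mathbb R_{\ge0}^T$ have equal sums, and put $\delta=\sum_p(X_p-Y_p)p$. Then $\delta$ is a positive combination of differences $p-q$, each of which satisfies*

$$X_p>Y_p,\qquad X_q<Y_q,\qquad \delta>0\text{ on }p\setminus q,\qquad \delta<0\text{ on }q\setminus p.$$

*Moreover, the members of $T$ are affinely independent.*

**Theorem 1.** *For every system and every $\alpha\in(0,1]$, the following are equivalent.*

1. *The system is safe.*
2. *It has no $\alpha$-witness.*
3. *It is coherent.*

*In a coherent system, $C(x)\le C(y)$ also holds when $y$ is an equilibrium of the instance with every level replaced by a common $\alpha_0\in[0,\min_\theta\alpha_\theta]$.*

*Remark.* The condition does not depend on $\alpha$. Restricting to affine costs or to very mild caution therefore makes no further system safe. Also, every equilibrium of a witness is strictly worse than the baseline, and the equilibrium correspondence has a closed graph. Hence the harm persists under small changes of the coefficients and demands.

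The implication 1 ⇒ 2 is immediate, and Section IV proves 2 ⇒ 3. Here we prove the last statement, whose case $\alpha_0=0$ is 3 ⇒ 1.

*Proof.* If $\alpha_0=1$, both flows are socially optimal. Assume $\alpha_0<1$ and put $g_e=(1-\alpha_0)\ell_e+\alpha_0m_e$. Each type perceives $(1-\beta)g_e+\beta m_e$ for some $\beta\in[0,1]$.

Edges in no block have fixed loads. Fix a block $T$ on the edge set $A$. By coherence, commodities that do not have this block put a fixed load on $A$. Among the other users, let $X_p$ and $Y_p$ be the masses that choose $p\in T$ in $x$ and $y$. By the product structure, each such choice has least perceived cost in $T$.

Apply Lemma 1, noting that $\delta=x-y$ on $A$. For each resulting pair,

$$g(x)\cdot(p-q)\ \ge\ g(y)\cdot(p-q)\ \ge\ 0. \tag{1}$$

The first inequality is monotonicity, and the second holds because $Y_q>0$. Since $X_p>0$, some type satisfies

$$(1-\beta)\,g(x)\cdot(p-q)+\beta\, m(x)\cdot(p-q)\le0. \tag{2}$$

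If $\beta>0$, this gives $m(x)\cdot(p-q)\le0$.

If $\beta=0$, equality holds throughout (1). For each $e\in p\triangle q$, the function $g_e$ is then constant between the distinct loads $x_e$ and $y_e$. So is $\ell_e$, because $\ell_e$ and $m_e$ are both non-decreasing. Hence $\ell_e'(x_e)=0$ and $m_e(x_e)=g_e(x_e)$, which gives $m(x)\cdot(p-q)=0$.

Summing over pairs and blocks, convexity yields $C(x)-C(y)\le m(x)\cdot(x-y)\le0$. ∎

Thus a mixed population in a coherent system does at least as well as a uniform population at its lowest level. For affine costs, the uniform case of [1, Theorem 2] then bounds the price of anarchy by $4/(4r_{\min}-r_{\min}^2)$, however the factors are spread over $[r_{\min},2]$.

### B. Systems That Are Safe for Given Slopes

All our witnesses come from one construction, proved in Appendix B. A few cautious users move to a path $z$, and the other users make room by withdrawing a signed flow $v$.

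**Lemma 2.** *Let $\alpha\in(0,1]$, let $c>0$, and let $K$ be a set of commodities containing $k$. Let $y$ be a flow whose used paths are exactly those of $\mathcal P_l(c)$, $l\in K$. Choose slopes $a\ge0$ with $\xi:=a\circ y\le c$. Suppose that*

$$z\in\mathcal P_k(c+\alpha\xi),\qquad v\in\operatorname{aff}\mathcal P_k(c)+\sum_{l\in K}\operatorname{lin}\mathcal P_l(c),\qquad (c+\xi)\cdot(z-v)>0,$$

*and that one of the following holds.*

*(i) $\mathcal P_k(c+\alpha\xi)=\{z\}$, and the weights $a\circ(z-v)$ are constant on each $\mathcal P_l(c)$, $l\in K$.*

*(ii) $a\circ(z-v)=0$, and $\xi\cdot p=0$ for every $p\in\mathcal P_k(c+\alpha\xi)$.*

*Then there is an $\alpha$-witness with slopes $a$ and an arbitrarily small cautious mass.*

Call a system *graded* if some weights $w>0$ are constant on each $\mathcal P_k$. Every acyclic network is graded: number the nodes topologically and give each edge the difference of its end numbers. A system has *local traffic* if each edge $e$ is the only path of some commodity.

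The *load polytope* is the Minkowski sum $\Lambda=\sum_k\operatorname{conv}\mathcal P_k$. Given slopes $a>0$, put $\langle u,v\rangle=\sum_ea_eu_ev_e$. We call $\Lambda$ *non-obtuse* if the inward normals of any two distinct facets, taken in $\operatorname{lin}\Lambda$, have non-positive inner product.

**Theorem 2.** *Fix a graded system with local traffic, slopes $a>0$, and $\alpha\in(0,1]$. The following are equivalent.*

1. *In every affine instance with slopes $a$, no equilibrium costs more than the baseline.*
2. *There is no $\alpha$-witness with slopes $a$.*
3. *The load polytope is non-obtuse.*

*Proof.* Clearly 1 ⇒ 2.

*2 ⇒ 3.* Suppose that distinct facets $Q,Q'$ have inward unit normals with $\langle n,n'\rangle>0$. Perturb $n'$ to a vector $\varphi$ such that $\langle\varphi,n\rangle>0$ and $\langle\varphi,\cdot\rangle$ has a unique minimizer on $\Lambda$, lying in $Q'\setminus Q$.

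Write $Q=\sum_lQ_l$, where $Q_l$ is the face of $\operatorname{conv}\mathcal P_l$ minimizing $\langle n,\cdot\rangle$. The minimizer of $\langle\varphi,\cdot\rangle$ on $\Lambda$ is the sum of its unique minimizers on the $\mathcal P_l$. One of these, say $z\in\mathcal P_k$, lies at a height $h>0$ above $Q_k$ in the direction $n$.

Put $\xi=M'w+a\circ\varphi$ and $c=Mw+\gamma\,a\circ n$ with $\gamma>0$. Then $\mathcal P_l(c)$ is the vertex set of $Q_l$. Spread unit demand over each of these sets. For large $M'$, we can add local traffic so that $a\circ y=\xi$. For large $M$, we have $c\ge\xi>0$. For small $\gamma$, we have $\mathcal P_k(c+\alpha\xi)=\{z\}$.

The point $v=z-hn$ lies in $\operatorname{aff}Q_k+\operatorname{lin}Q$, and $a\circ(z-v)$ is constant on every $Q_l$. Since $w\cdot n=0$,

$$(c+\xi)\cdot(z-v)=h\,(\gamma+\langle\varphi,n\rangle)>0.$$

Lemma 2(i) gives a witness.

*3 ⇒ 1.* Coxeter's theorem [14] states that a non-obtuse Euclidean polytope is a sum of simplices $\Delta_j$ lying in mutually orthogonal directions. These simplices are again non-obtuse.

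The support function of the summand $\operatorname{conv}\mathcal P_k$ is linear on each normal cone of $\Lambda$. The summand is therefore cut out by half-spaces with the facet normals of $\Lambda$. So it is a translate of $\sum_j\lambda_{kj}\Delta_j$ for some $\lambda_{kj}\ge0$. At equilibrium, each type thus distributes a fixed weight over the vertices of $\Delta_j$ that it perceives as cheapest.

Fix $j$. Let $X_p,Y_p$ be the total weights on vertex $p$ of $\Delta_j$ in an equilibrium $x$ and a baseline $y$. Put $\delta=\sum_p(X_p-Y_p)p$ and $u_p=\langle\delta,p\rangle$. Let $n_p$ be the gradient of the barycentric coordinate of $p$. Then

$$\sum_pn_p=0,\qquad \delta=\sum_pu_pn_p,\qquad \omega_{pq}:=-\langle n_p,n_q\rangle\ge0\quad(p\ne q).$$

It follows that

$$X_p-Y_p=\langle n_p,\delta\rangle=\sum_{q\ne p}\omega_{pq}(u_p-u_q).$$

Send $\omega_{pq}(u_p-u_q)$ units from $q$ to $p$ whenever $u_p>u_q$. This is an acyclic flow with net inflow $X_p-Y_p$ at $p$. Its path decomposition writes $\delta$ as a positive combination of differences $p-q$ with $X_p>Y_p$, $X_q<Y_q$ and $u_p>u_q$. By orthogonality of the simplices,

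$$\ell(x)\cdot(p-q)=\ell(y)\cdot(p-q)+u_p-u_q>0.$$

A type that uses $p$ in $x$ must therefore have a positive level. As in (2), $m(x)\cdot(p-q)\le0$. Summing over pairs and simplices gives $C(x)-C(y)\le m(x)\cdot(x-y)\le0$. ∎

## IV. Tightness: Every Incoherent System Has a Witness

We now prove 2 ⇒ 3 of Theorem 1. Neither gradedness nor local traffic is assumed. Fix $\alpha\in(0,1]$.

### A. Three Obstructions

For $e\in\operatorname{var}\mathcal P_k$, define the *threshold*

$$\tau_k^e(c)=\min_{q\in\mathcal P_k,\ e\notin q}c\cdot q\ -\min_{p\in\mathcal P_k,\ e\in p}c\cdot(p\setminus e).$$

It is continuous in $c$ and independent of $c_e$. All shortest paths contain $e$ when $c_e<\tau_k^e$, none does when $c_e>\tau_k^e$, and both kinds occur at equality.

A *pyramid* is a family of five paths. Four form a product of two blocks with two members each, and the fifth, the apex, contains no edge of these blocks. In a *co-pyramid*, the apex contains every edge of these blocks.

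**Lemma 3.** *An $\alpha$-witness exists in each of the following situations.*

*(A) There are edges $e,f$ and weights $c^+>0$, $c^0\ge0$ with $c^0_e,c^0_f>0$ such that $\mathcal P_k(c^+)$ shows exactly the patterns $10,01,11$, while $\mathcal P_k(c^0)$ contains $\mathcal P_k(c^+)$ and a path with pattern $00$.*

*(B) For some $c>0$ and some edge $e$ variable in both $\mathcal P_k$ and $\mathcal P_l$, we have $0<\tau_l^e(c)<\tau_k^e(c)<(1+\alpha)\tau_l^e(c)$.*

*(C) For some $w>0$, the family $\mathcal P_k(w)$ is a pyramid or a co-pyramid.*

An *exact transversal* of a family is a set of edges that meets every member exactly once.

**Lemma 4.** *Let $T$ be a cross-free family in which no member contains another and all edges are variable.*

*(a) If a set $z$ contains no member of $T$, then either $z$ avoids an exact transversal, or $T$ shows exactly the patterns $10,01,11$ on two edges outside $z$.*

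*(b) Let $f$ be an edge, and let $N$ consist of the members avoiding $f$. Then at least one of the following holds.*

- *(i) There is a set $X\ni f$ of which every member misses exactly one edge.*
- *(ii) There is an exact transversal $\{f\}\cup Y$ with $Y\subseteq\operatorname{var}N$.*

These lemmas are proved in Appendices C and D. **For the rest of this section, assume that the system has no $\alpha$-witness.**

### B. Families of Shortest Paths

**Proposition 1.** *For every commodity $k$ and every $w>0$, the family $\mathcal P_k(w)$ is a cross-free product.*

*Proof.* Let $G=\mathcal P_k(w)$ be a counterexample with the fewest paths. Each face $G(\eta)$ equals $\mathcal P_k(Mw+\eta)$ for large $M$, so all proper faces are cross-free products. We first show:

> (∗) If $p,q\in G$ are adjacent, $e\in p\setminus q$ and $f\in q\setminus p$, then $e$ and $f$ do not cross in $G$.

Suppose they cross. Take $\eta$ with $G(\eta)=\{p,q\}$, and lower $\eta_e$ and $\eta_f$ equally until a path with pattern $11$ ties. The resulting face shows exactly $10,01,11$. This is situation (A) with $c^+=Mw+\eta$ and $c^0=w$, which proves (∗).

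*Step 1: some facet has at least two blocks.* Otherwise all facets are simplices. Two non-adjacent paths then share no facet. So they differ on every variable edge, and their midpoint is in the relative interior of $\operatorname{conv}G$.

Take a crossing pair $e,f$, and let $G_{ij}$ be the set of paths with pattern $ij$. By (∗), $G_{10}=\{p\}$ and $G_{01}=\{q\}$, and their midpoint $\mu$ equals $1/2$ on every variable edge. Write $\mu$ as a strictly positive convex combination of all paths. Since $\mu_e=\mu_f$, the coefficients of $p$ and $q$ are equal. Removing them expresses $\mu$ as a strictly positive convex combination of $G_{00}\cup G_{11}$, with weight $1/2$ on each class.

Pick a path in $G_{11}$. It agrees with $p$ on $e$, so it is adjacent to $p$. Let $h$ be an edge of $p$ that it omits. Then $h\notin q$, and by (∗), $h$ does not cross $f$. So $h$ is absent throughout $G_{11}$ or present throughout $G_{00}$. Since $\mu_h=1/2$, both hold.

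Consequently $e$ and $h$ cross, with classes $10$ and $01$ equal to $G_{11}$ and $G_{00}$. By the same argument, these are single paths with midpoint $\mu$. Thus $G$ is a parallelogram of $0/1$ vectors, whose sides necessarily have disjoint supports. It is a cross-free product, a contradiction.

Now fix a facet $Q$ with blocks $T_1,\dots,T_n$ on $A_1,\dots,A_n$, where $n\ge2$. Write $z_j=z\cap A_j$. Call block $j$ *stable* if $z_j\in\operatorname{aff}T_j$ for all $z\in G$. Since $Q$ is a facet, an unstable block has $z_j\notin\operatorname{aff}T_j$ for every $z\in G\setminus Q$.

*Step 2: no block is stable.* Suppose block $j$ is stable. We claim that $z_j\in T_j$ for all $z\in G$. Otherwise $z_j$, having the same $w$-weight as the members of $T_j$, contains none of them. The first alternative of Lemma 4(a) then contradicts $z_j\in\operatorname{aff}T_j$, and the second contradicts (∗).

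Some difference $d$ of adjacent paths is nonzero both on $A_j$ and off $A_j$. If not, a vertex minimizing a linear function would separately minimize its parts on and off $A_j$. Then $G$ would be the product of $T_j$ with a copy of a proper face, and hence a cross-free product.

Both parts of $d$ have $w$-weight zero, so each has entries of both signs. Edges in different blocks of $Q$ cross, so (∗) forces $d$ to vanish on all other blocks. Thus $d$ changes, in both directions, edges that are constant on $Q$. It follows that $\operatorname{aff}G=\operatorname{aff}Q+\mathbb Rd$, and that every block is stable.

Pick an edge $e_j\in A_j$ changed by $d$, and an edge $g\notin A_j$ changed in the opposite direction. The edge $g$ has one value on $Q$ and the other on $G\setminus Q$. By (∗), it does not cross $e_j$, so $e_j$ is constant on $G\setminus Q$.

Every block has such an edge. Choose $p\in Q$ that disagrees with these constant values at $e_1$ and $e_2$. The path $p$ has a neighbor outside $Q$. Moving to it gains and loses edges in both $A_1$ and $A_2$, contrary to (∗).

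*Step 3: $G$ is a pyramid or a co-pyramid.* Let $p\in Q$ and $z\notin Q$ be adjacent. By Step 2, they differ in every block. By (∗), either $z_j\subsetneq p_j$ for all $j$, or $z_j\supsetneq p_j$ for all $j$.

The function $z\mapsto w\cdot z_j$ is constant on $Q$, so it is an affine function of the height above $Q$. Hence the same alternative holds for all such adjacent pairs. The rest of this step is invariant under complementing all paths, so assume the first. Then each $w\cdot z_j$ strictly decreases with height.

Remove one member from $T_1$ to obtain a facet $R$ of $Q$, and let $Q'$ be the other facet of $G$ containing $R$. Since $Q'$ is a product of simplices, $R$ arises from it by removing one member from one block $S$. Take $z\in Q'\setminus R$.

Since $z_j\notin T_j$, none of the blocks $T_2,\dots,T_n$ of $R$ is a block of $Q'$. Therefore $n=2$, and $T_2$ is what remains of $S$. So $z$ has neighbors in $R$ using every member of $T_2$, which forces $z_2=\emptyset$. If $|T_1|\ge3$, what remains of $T_1$ gives a block of $Q'$, and then $z_1\ne\emptyset$.

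Symmetrically, there is a path $z'$ with $z'_1=\emptyset$, and $z'_2\neq\emptyset$ if $|T_2|\ge3$. Both $z$ and $z'$ have maximum height, because weights cannot be negative. Hence $z_1=z'_2=\emptyset$ and $|T_1|=|T_2|=2$.

Choose one edge from each member of $T_1$ and of $T_2$. These four coordinates determine a point of $\operatorname{aff}G=\operatorname{aff}(Q\cup\{z\})$. Within each block their sum is $1$ on $Q$ and less than $1$ on $G\setminus Q$. So $z$ is the only path outside $Q$, and $G$ is a pyramid.

In either alternative we are in situation (C), a contradiction. ∎

### C. One Commodity

**Proposition 2.** *For every commodity $k$, some weights $w>0$ are constant on $\mathcal P_k$. Hence $\mathcal P_k$ is a cross-free product.*

*Proof.* Write $F=\mathcal P_k$, and choose $c^*>0$ with $G=F(c^*)$ maximal under inclusion. Then

$$c\ge0\text{ is constant on }G\quad\Longrightarrow\quad G\subseteq F(c). \tag{3}$$

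Otherwise, increasing $\lambda$ in $c^*+\lambda c$ until a new path ties would enlarge $G$.

Suppose $z\in F\setminus G$. By (3), $z$ contains every edge common to all of $G$. Since $z$ contains no member of $G$, it contains no member of some block $T$ of $G$. By (3), it avoids no exact transversal of $T$. Lemma 4(a) gives edges $e,f\notin z$ on which $T$ shows exactly $10,01,11$.

Raise $c^*_e$ and $c^*_f$ equally until a path with pattern $00$ ties, and rename that path $z$. The new family $G'$ of shortest paths consists of $G_{10}$, $G_{01}$ and some paths with pattern $00$. It is a cross-free product by Proposition 1, and $e,f$ lie in the same block of it.

Apply Lemma 4(b) to $T$ and $f$, and suppose (ii) holds. Then $z$ contains some $g\in Y$, by (3). In $G'$, no path contains both $g$ and $f$, so $g$ lies in the block of $e$ and $f$. But $g$ takes both values on $G_{10}$, is absent on $G_{01}$, and is present in $z$. So $g$ crosses $e$ in $G'$, which is impossible.

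Thus (i) holds with a set $X\ni f$, and symmetrically with a set $X'\ni e$. The weights $c^0=\mathbf 1_X+\mathbf 1_{X'}$ are constant on $G$ and no larger on $z$. By (3), $G\cup\{z\}\subseteq F(c^0)$. This is situation (A) with $c^+=c^*$, a contradiction. Hence $F=G$. ∎

### D. Several Commodities

**Proposition 3.** *If a block $T$ of $\mathcal P_k$ and a block $T'$ of $\mathcal P_l$ have intersecting edge sets $A$ and $A'$, then $T=T'$.*

*Proof.* The thresholds of an edge in $A\cap A'$ can be computed within $T$ and $T'$. We first show:

> (∗∗) If $c>0$ and the families $U=T(c)$ and $U'=T'(c)$ share a variable edge, then $\operatorname{var}U=\operatorname{var}U'$, and their restrictions to this set coincide.

Let $e$ be a shared variable edge. Then $\tau_k^e(c)=\tau_l^e(c)=c_e>0$. Since (B) fails for both orders of $k$ and $l$, the two thresholds agree near $c$.

Near $c$, the function $\tau_k^e$ depends on exactly the coordinates in $\operatorname{var}U\setminus e$. Indeed, other coordinates cancel. For $g\in\operatorname{var}U\setminus e$, choose $p,q\in U$ that differ at both $e$ and $g$. By affine independence, a small perturbation makes them the only shortest members, and then $\tau_k^e$ varies with $c_g$. The same holds for $U'$, so $\operatorname{var}U=\operatorname{var}U'$.

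The thresholds therefore agree near $c$ for every edge of this set. Perturb $c$ so that a given $p\in U$ is uniquely shortest. The thresholds then force a member of $U'$ to agree with $p$ on $\operatorname{var}U$. By symmetry, (∗∗) follows.

By Proposition 2, there are weights $w>0$ constant on $T$, and positive weights constant on $T'$. Among the latter, choose $c^*$ with $U=T(c^*)$ maximal. As in (3),

$$c\ge0\text{ is constant on }T'\text{ and on }U\quad\Longrightarrow\quad U\subseteq T(c). \tag{4}$$

Suppose $\operatorname{var}U$ meets $A'$. By (∗∗), $U$ is a translate of $T'$, so $w$ is constant on $T'$ as well. Applying (∗∗) to $w$ gives $T=T'$.

It remains to exclude the case that $U$ is constant on $A'$. Its members cannot avoid $A'$, since setting $w$ to zero on $A'$ would then violate (4). So some $e\in A\cap A'$ lies in every member of $U$, and

$$\tau_k^e(c^*)>c_e^*=\tau_l^e(c^*).$$

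Apply Lemma 4(b) to $T'$ and $e$.

In case (i), take $g\in X\setminus e$ and move $c$ along the segment from $c^*$ to $\mathbf 1_{\{e,g\}}$. The members of $T'$ missing $e$ and those missing $g$ remain shortest, so $\tau_l^e(c)=c_e>0$ throughout. At the far end, $\tau_k^e\le1=\tau_l^e$. The ratio $\tau_k^e/\tau_l^e$ thus lies in $(1,1+\alpha)$ at some earlier point, where $c>0$. This is situation (B).

In case (ii), raise $c_e^*$ to $\tau_k^e(c^*)$, and call the new weights $c$. Then $T(c)$ contains $U$ and some $z$ avoiding $e$, while $T'(c)=N$. The edge $e$ is variable in the first family but not in the second. By (∗∗), they share no variable edge. Hence $z$ agrees with the members of $U$ on $Y$, and the weights $\mathbf 1_{\{e\}\cup Y}$ violate (4). ∎

Propositions 2 and 3 show that the system is coherent. This completes the proof of Theorem 1.

## V. Case Studies

### A. Road Networks

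A two-terminal network is *linearly independent* if it is a single edge, a parallel connection of two such networks, or such a network in series with a single edge [7]. In the directed case, edges point from source to destination. SLI networks are the series connections of these networks.

A *ladder* has two disjoint directed paths as rails, either of which may be a single node. The upper rail starts at the source, and the lower rail ends at the destination. The rungs are internally disjoint linearly independent networks, the $i$th leading from a node $u_i$ of the upper rail to a node $v_i$ of the lower rail. Both sequences $(u_i)$ and $(v_i)$ advance weakly along their rails. Braess's directed network is a ladder with three rungs.

Let $\mathcal P_k$ consist of all simple paths between the terminals of commodity $k$, and let $H_k$ be the subnetwork they form. When $H_k$ is a series connection as above, the nodes lying on all its paths cut it into *pieces*.

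**Theorem 3.** *A directed (respectively, undirected) multi-commodity network is safe if and only if both of the following hold.*

1. *Every $H_k$ is a series connection of ladders (respectively, is SLI).*
2. *Any two pieces that each have more than one path are edge-disjoint or have the same paths.*

The proof is in Appendix E. In particular, the single-commodity class found in [1] is exact for undirected networks. Braess's directed network is safe even though it is not series-parallel.

### B. Braess's Network with a Bypass

Number the edges $su,ut,sv,vt,uv,st$ by $1,\dots,6$. This network is the counterexample of [3]. With positive slopes and local traffic, Theorem 2 shows that caution never hurts precisely when

$$a_1a_4\le\min\{a_2a_3,\ a_5a_6\}.$$

Indeed, the load polytope is a tetrahedron with one facet for each of the edges $2,3,5,6$. The inward normal $n_e$ is the current produced by a battery in edge $e$ when the resistances are $a$, and $\langle n_e,n_f\rangle$ is its value on $f$. This value is negative for the four pairs that share a head or a tail. The pairs $(5,6)$ and $(2,3)$ form Wheatstone bridges, which give the two inequalities.

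### C. Matroids

The bases of a matroid form a safe one-commodity system exactly when the matroid is a direct sum of loops, coloops, and uniform matroids of rank or corank one. To see this, note that any two members of a block are adjacent, so they differ by a single exchange. A family with this property and no constant edge consists of all singletons or of all their complements. Both families are cross-free.

Thus choosing two of four resources is unsafe, although all matroids are immune to Braess's paradox [10].

## VI. Conclusions and Future Work

For levels between selfish and fully marginal, heterogeneous caution is safe exactly in coherent systems. For given positive affine slopes in a graded system with local traffic, it is safe exactly when the load polytope is non-obtuse.

Our results decide whether harm is possible, but do not measure its size. The necessity proof of Theorem 2 uses local traffic, and we do not know the exact condition on the slopes without it. A criterion for given nonlinear costs is also open.

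## Appendix

### A. Proof of Lemma 1

Transport the excess $Y_q-X_q>0$ of the members $q$ to the members $p$ with $X_p>Y_p$. Among all plans $\lambda$, minimize $\sum\lambda_{qp}|p\triangle q|$. Every plan satisfies $\delta=\sum\lambda_{qp}(p-q)$.

Suppose that two used pairs have an edge $e\in(p\setminus q)\cap(q'\setminus p')$. Shift some mass to the pairs $(q,p')$ and $(q',p)$. The contribution of $e$ to the objective falls. The contribution of another edge $f$ rises only if $q_f=p_f\ne q'_f=p'_f$, and then $e$ and $f$ would cross. This contradicts minimality.

So no edge is both gained and lost, which proves the sign conditions. In particular, $X\ne Y$ implies $\delta\ne0$, which is affine independence. ∎

### B. Proof of Lemma 2

Take the intercepts $b=c-\xi\ge0$ and the demands of $y$. The edge costs at $y$ are $c$, so $y$ is a baseline.

Give level $\alpha$ to a mass $\varepsilon$ of commodity $k$, and route it on $z$. Route all other users according to $y-\varepsilon v$. For small $\varepsilon$ this is feasible, and it uses only paths in the families $\mathcal P_l(c)$. The load is $x=y+\varepsilon(z-v)$. The true costs and the cautious users' perceived costs are, respectively,

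$$c+\varepsilon\,a\circ(z-v)\qquad\text{and}\qquad c+\alpha\xi+(1+\alpha)\varepsilon\,a\circ(z-v).$$

Under (i) or (ii), $x$ is therefore an equilibrium for small $\varepsilon$. By convexity,

$$C(x)-C(y)\ge\varepsilon(c+\xi)\cdot(z-v)>0.$$

Every other equilibrium has the same edge costs, and hence the same perceived costs. All best responses of the cautious users have the same true cost, by (i) or (ii). So every equilibrium has social cost $C(x)$. ∎

### C. Proof of Lemma 3

In (A) and (B), spread unit demand over the $c$-shortest paths of the commodities involved. The specified $\xi$ is supported on used edges, so it equals $a\circ y$ for slopes $a$ with the same support.

*(A)* Put $c=c^0+\delta c^+$ with $\delta>0$, so that $\mathcal P_k(c)=\mathcal P_k(c^+)$. Let $\xi$ equal $c^0$ on $e,f$ and zero elsewhere. All minimizers of $c^0+\alpha\xi$ have pattern $00$. For small $\delta$, the same holds for $c+\alpha\xi$. Let $z$ be one of these minimizers.

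Put $v=p_{10}+p_{01}-p_{11}$, using paths of $\mathcal P_k(c)$ with the indicated patterns. Both $z$ and $v$ vanish on $e,f$. Also $c\cdot(z-v)>0$, because $z\notin\mathcal P_k(c)$. Lemma 2(ii) applies.

*(B)* Reset $c_e=\tau_l^e(c)$, and let $\xi$ equal $c_e$ on $e$ and zero elsewhere. Every $p\in\mathcal P_k(c)$ contains $e$, and every $z\in\mathcal P_k(c+\alpha\xi)$ avoids it. Choose $p',q'\in\mathcal P_l(c)$ with $e\in p'\setminus q'$, and put $v=p+q'-p'$. Then $z_e=v_e=0$ and $c\cdot(z-v)=c\cdot(z-p)>0$. Lemma 2(ii) applies.

*(C)* Say that a path *marks* an edge if it contains it (pyramid) or misses it (co-pyramid). Since no path contains another, there are edges $f,g,g',h,h'$ among which the apex $p_0$ marks only $f$, and the other paths mark $gh$, $gh'$, $g'h$ and $g'h'$. Denote these paths by $[gh]$, and so on.

Let $c=Mw\pm\gamma\mathbf 1_{\{g'\}}$, with $M$ large and the sign chosen so that marking $g'$ costs an extra $\gamma>0$. Then $\mathcal P_k(c)=\{p_0,[gh],[gh']\}$. Only the five named edges may have nonzero slopes, and we take $a_h=a_{h'}$. Set

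$$\sigma=\frac{a_g}{a_f+a_g+a_h/2},\qquad z=[g'h],\qquad v=\sigma p_0+\Big(1-\frac\sigma2\Big)[gh]-\frac\sigma2[gh'].$$

On $(f,g,g',h,h')$, the vector $z-v$ equals $\pm(-\sigma,\ \sigma-1,\ 1,\ \sigma/2,\ \sigma/2)$, with the plus sign for a pyramid. The choice of $\sigma$ makes $a\circ(z-v)$ constant on $\mathcal P_k(c)$. Also $c\cdot(z-v)=\gamma$. With $R=8/\alpha$, use the following values.

| | Pyramid | Co-pyramid |
|---|---|---|
| Flow on $p_0,[gh],[gh']$ | $\frac12,\ \frac1{8R},\ \frac12-\frac1{8R}$ | $\frac12,\ \frac16,\ \frac13$ |
| $a$ on $f,g,g',h,h'$ | $1,\ 1,\ 0,\ 2R,\ 2R$ | $12,\ 2,\ \frac{18}{17},\ 6,\ 6$ |
| $\xi$ on $f,g,g',h,h'$ | $\frac12,\ \frac12,\ 0,\ \frac14,\ R-\frac14$ | $6,\ 1,\ \frac{18}{17},\ 5,\ 4$ |
| $\sigma$ | $\frac1{R+2}$ | $\frac2{17}$ |
| $\xi\cdot(z-v)$ | $-\frac1{R+2}$ | $0$ |
| $\gamma$ | $\alpha/8$ | $\alpha/34$ |

Among the five paths, $z$ has the least $\xi$-weight, by a margin of $1/4$ and $1/17$ respectively. Since $\gamma$ is less than $\alpha$ times this margin, $z$ is the unique minimizer of $c+\alpha\xi$. In both columns, $\gamma+\xi\cdot(z-v)>0$. Lemma 2(i) applies. ∎

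### D. Proof of Lemma 4

*(a)* Take a minimal set of edges outside $z$ that meets every member. If it is not an exact transversal, some member contains two of its edges $e,f$. Minimality supplies the patterns $10$ and $01$. Cross-freeness then excludes $00$.

*(b)* Let $N_g$ be the set of members avoiding $g$. Consider those $N_g$ that are disjoint from $N$. Any two of them are nested or disjoint, since otherwise their edges would cross. If they cover $T\setminus N$, the maximal ones partition it. Choosing one edge for each maximal set and adding $f$ gives (i).

Otherwise, some $q\in T\setminus N$ contains every edge common to all of $N$. Each $p\in N$ has an edge $g\notin q$, which must be variable in $N$. The pair $(g,f)$ shows $10$, $00$ and $01$, so no member outside $N$ contains $g$.

The sets $T\setminus N_g$ for these edges cover $N$ and all omit $q$. They are therefore nested or disjoint, and the maximal ones partition $N$. This gives (ii). ∎

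### E. Proof of Theorem 3

By Theorem 1, it suffices to show that $\mathcal P_k$ is a cross-free product exactly when condition 1 holds for $H_k$, and that its blocks are then the pieces with more than one path. Write $X_e$ and $X_u$ for the sets of paths through an edge $e$ and a node $u$.

*Condition 1 is sufficient.* In a linearly independent network, induction shows that the sets $X_e$ are laminar, that is, pairwise nested or disjoint. In a ladder, an upper rail edge serves a final segment of the rungs, and a lower rail edge serves an initial segment. An initial and a final segment are disjoint or cover all rungs. A rung edge serves only paths through its own rung. So ladders are cross-free, and series connections give products.

*Reduction to one piece.* Let $\mathcal P_k$ be a cross-free product. On its own it is safe, so by Proposition 2 all its paths are shortest for some $w>0$. Distance from the source increases along each path. Hence $H_k$ is acyclic, and in the undirected case each edge is traversed in only one direction.

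Thus $\mathcal P_k$ is the product of the path families of its pieces, each of which is a cross-free product. By Menger's theorem, a piece with several paths has two internally disjoint ones. They differ in every block of the piece. If there were two blocks, mixing these paths would give a third path inside their union. So the piece is a single block. By affine independence, none of its nodes has both two paths from its source $s$ and two paths to its destination $t$.

*Laminar networks.* If the sets $X_e$ are laminar, the network is linearly independent, by induction on the number of edges. If an edge lies on all paths, one side of it has a unique path, and we strip off a first or last edge. Otherwise the maximal sets $X_e$ split the paths into edge-disjoint classes. Different classes share no inner node, since splicing would give a path in both. They are therefore connected in parallel.

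*Undirected pieces.* A network whose edges are each traversed in one direction is series-parallel [7]. A piece with several paths is thus a parallel connection, so two edges on a common path are both avoided by another path. Cross-freeness then implies laminarity, and the piece is linearly independent.

*Directed pieces.* The nodes with a unique path from $s$ span an out-tree. The other nodes span an in-tree to $t$. Each path uses exactly one edge between the trees, and is determined by it. Each $X_u$ is the set of all paths or equals $X_e$ for a tree edge $e$.

Say that nodes $u$ and $v$ *clash* if $X_u$ and $X_v$ intersect and are not nested. They then lie in different trees, and $X_u\cup X_v$ contains all paths.

The clashing nodes of the out-tree lie on one path from $s$. For suppose that $u,u'$ have disjoint path sets and clash with $v,v'$, respectively. Then $X_u\subseteq X_{v'}$ and $X_{u'}\subseteq X_v$. So $X_v$ and $X_{v'}$ intersect and are nested. The larger contains all paths, which is impossible for a clashing node.

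Let the upper rail run from $s$ to the deepest clashing node $u^*$. Symmetrically, let the lower rail run from the deepest clashing node $v^*$ of the in-tree to $t$. If there are no clashes, the piece is laminar and we are done.

Suppose that a path $p$ leaves the upper rail strictly before a path $q$ does, and joins the lower rail strictly after it. Let $q$ leave at $u$ and join at $v$. Both $X_u$ and $X_v$ contain $q$ and omit $p$, so they are nested. By symmetry, assume $X_u\subseteq X_v$. Let $u^*$ clash with $v'$. Then $p\in X_{v'}$, so $X_{u^*}\subseteq X_u\subseteq X_v\subseteq X_{v'}$, a contradiction. Hence the points of leaving and joining advance together.

Next, let $o$ be an off-rail node, say of the out-tree. All paths through $o$ leave the upper rail at the same node. Suppose that two of them join the lower rail at different nodes, the earlier being $v$. Since $o$ does not clash, $X_{v^*}\subseteq X_v\subseteq X_o$. A node $u'$ that clashes with $v^*$ is then an ancestor of $o$. This gives $X_{v^*}\subseteq X_{u'}$, again a contradiction.

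Grouping paths by where they leave and join the rails therefore yields internally disjoint rungs in the required order. Off-rail nodes do not clash, so each rung is laminar and hence linearly independent. The piece is a ladder. ∎

## References

[1] S. Sekar, L. Zheng, L. J. Ratliff, and B. Zhang, "Uncertainty in multi-commodity routing networks: When does it help?" arXiv:1709.08441.

[2] P.-A. Chen and D. Kempe, "Altruism, selfishness, and spite in traffic routing," in *Proc. ACM EC*, 2008.

[3] P. N. Brown and J. R. Marden, "Can taxes improve congestion on all networks?" *IEEE Trans. Control Netw. Syst.*, 2020. arXiv:1911.10181.

[4] P. N. Brown, "Partial altruism is worse than complete selfishness in nonatomic congestion games," arXiv:2007.05591.

[5] C. Hill and P. N. Brown, "Altruism improves congestion in series-parallel nonatomic congestion games," arXiv:2404.07302.

[6] L. Yi and E. Wei, "Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents," arXiv:2605.23782.

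[7] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, vol. 57, 2006.

[8] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Oper. Res.*, vol. 66, 2018.

[9] R. Cole, T. Lianeas, and E. Nikolova, "When does diversity of agent preferences improve outcomes in selfish routing?" in *Proc. IJCAI*, 2018.

[10] S. Fujishige, M. X. Goemans, T. Harks, B. Peis, and R. Zenklusen, "Matroids are immune to Braess' paradox," *Math. Oper. Res.*, vol. 42, 2017.

[11] X. Chen, C. Wang, and D. Yu, "A combinatorial characterization of immunity to the strong Braess paradox," arXiv:2611.20640.

[12] S. Fujishige, M. X. Goemans, T. Harks, B. Peis, and R. Zenklusen, "Congestion games viewed from M-convexity," *Oper. Res. Lett.*, vol. 43, 2015.

[13] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs," *Ann. Discrete Math.*, vol. 1, 1977.

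[14] H. S. M. Coxeter, "Discrete groups generated by reflections," *Ann. of Math.*, vol. 35, 1934.

[15] M. Fiedler, *Matrices and Graphs in Geometry*. Cambridge University Press, 2011.
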